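# Ridgelet Network Estimators of Semiparametric ARX Models: Exact Error under Independent Innovations and a Counterexample under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Racine and Swanson (2001) state that a ridgelet network estimator of a nonlinear ARX model with $d$ regressors has squared error $O_p([n/\log n]^{-(d+3)/(2d+4)})$, and suggest that this rate might be improved. We study that estimator in two settings.

In the first, the data are bounded and geometrically mixing, the regressors have a regular density, and the innovations are i.i.d. and strictly sub-Gaussian with variance $\sigma^2$. With $r=n^{\gamma+o(1)}$ hidden units, $0<\gamma<1/2$, and negligible approximation error, the truncated least squares estimator has out-of-sample squared error $(2+o_p(1))\sigma^2r\log(n^d/r)/n$. At the number of units they prescribe, this is their rate, logarithm included. If the true model is linear and $d\ge3$, the Schwarz criterion asymptotically uses all of $n^\rho$ permitted units, for any $0<\rho<1/2$.

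The second setting is their own, with mixing coefficients $O(j^{-\xi})$. Here the stated rate is false for every $\xi>2$, for both the mean and the median. For bounded data with a bounded regressor density, a linear true model and $\xi\ge(d+1)/2$, the worst-case exponent of truncated least squares is exactly $\xi/(1+\xi)$ times the stated one.

KEYWORDS: ridgelet networks; lower bounds; β-mixing; generalization error; Schwarz criterion.

## 1 Introduction

Convergence rates for artificial neural network (ANN) estimators are usually obtained by balancing an approximation error against a stochastic error (e.g. Chen and Shen (1998)). Sharp results on the first term are available for several families of ridge functions (e.g. Candès (2003) and Siegel and Xu (2021)). Less is known about the second. Networks with redundant hidden units overfit more than regular models do (e.g. Hagiwara et al. (2001), Hagiwara (2002) and Fukumizu (2003)). Those results concern networks of fixed size and independent data, and they measure the fit at the sample points. A forecaster needs the error at a new point, for a growing network fitted to dependent data.

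Chen, Racine and Swanson (2001), henceforth CRS, give one common rate for sigmoid, radial basis and ridgelet estimators of a semiparametric autoregression with exogenous variables (ARX). They conjecture that the vanishing moments of a ridgelet permit a faster rate. Their ridgelet sieve also differs from the other two in a second respect. A unit of scale $a$ is multiplied by $a^{-1/2}$, so the bound on the outer weights hardly restrains narrow units. We show that these units determine the error of the estimator.

For bounded, geometrically mixing data with independent, strictly sub-Gaussian innovations, we find the exact stochastic error, both in sample and out of sample. It does not depend on the ridge function. Hence no number of vanishing moments improves the CRS rate at the number of units they prescribe.

We then construct a process that satisfies all the assumptions of the CRS ridgelet results, and for which their rate fails by a power of $n$. An upper bound shows that the example is extremal for least squares when $\xi\ge(d+1)/2$. As an application, we find the critical penalty for selecting the number of units when the true model is linear. It exceeds the Schwarz penalty when $d\ge3$.

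Section 2 describes the model and the estimators, and Section 3 gives the rates. Section 4 treats model selection and Section 5 concludes. The proofs are in Appendix A.

## 2 The model and the estimators

### 2.1 Semiparametric ARX models

Let
$$Y_t=\theta_0(Z_t)+e_t,\qquad \theta_0(z)=b_0'z+\eta_0(z),\tag{1}$$
where $Z_t=(Y_{t-1},\dots,Y_{t-p},X_t,\dots,X_{t-q+1})\in\mathbb R^d$ and $p,q\ge1$. Thus $d\ge2$. The parametric part is linear, as in the CRS application. Write $\|f\|^2=Ef(Z_t)^2$, and let $\beta(j)$ be the β-mixing coefficients of $\{Y_t,X_t\}$.

**Assumption A.1:** $\{Y_t,X_t\}$ is strictly stationary and bounded, and $E[e_t|Z_t]=0$. The vector $Z_t$ has a bounded density $\pi$, which is bounded away from zero near the origin.

**Assumption A.2:** $\beta(j)\le\beta_0j^{-\xi}$ for some $\xi>2$ and $\beta_0<\infty$.

Boundedness is implicit in CRS, whose regressors include $Y_{t-1}$ and have compact support. For exact constants we use the following stronger conditions.

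**Assumption B.1:** The pairs $(X_t,e_t)$ are i.i.d., and each is independent of $\{(Y_s,X_s):s<t\}$. The variables $X_t$ and $e_t$ are independent and have bounded densities.

**Assumption B.2:** $\log E\exp(se_t)<\sigma^2s^2/2$ for all $s\ne0$, where $\sigma^2=Ee_t^2$.

**Assumption B.3:** $\beta(j)$ decays geometrically.

For example, a stable linear ARX model with independent, centered uniform $X_t$ and $e_t$ satisfies all five assumptions. See Mokkadem (1988) for B.3.

### 2.2 Ridgelet sieve estimation

Let $\phi(u)$ be a nonzero polynomial times $\exp(-u^2/2)$. This covers every derivative of the Gaussian density, including those used by CRS. Their sieve with $r$ units, denoted $\Theta_r$, consists of the functions
$$\theta(z)=b'z+\alpha_0+\sum_{j=1}^r\frac{\alpha_j}{\sqrt{a_j}}\,\phi\Big(\frac{w_j'z-v_j}{a_j}\Big)\tag{2}$$
with $b\in A$, $\sum_{j=0}^r|\alpha_j|\le\Delta$, $a_j>0$, $|w_j|=1$ and $|v_j|\le c_2$. Here $\Delta>0$ and $c_2\ge1$ are fixed, and $A$ is a compact set containing $0$ and $b_0$.

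Put
$$S(\theta)=\sum_{t=1}^n(Y_t-\theta(Z_t))^2,\qquad S_r=\inf_{\theta\in\Theta_r}S(\theta).$$
The sieve is not compact, so we call any $\hat\theta_r\in\Theta_r$ with $S(\hat\theta_r)\le S_r+1$ a least squares estimator. Least absolute deviation estimators are defined in the same way from $\sum_t|Y_t-\theta(Z_t)|$.

Fix $B>\operatorname{ess\,sup}|Y_t|$, and let $[x]_B$ be $x$ truncated to $[-B,B]$. Truncation can only reduce the error. Every lower bound for $[\hat\theta_r]_B$ therefore holds for $\hat\theta_r$ as well.

CRS balance their two error terms with
$$r_n\asymp(n/\log n)^{(d+1)/(2d+4)}\tag{3}$$
units. Their Proposition 3, and the ridgelet case of their Proposition 4, assert that
$$\|\hat\theta_{r_n}-\theta_0\|^2=O_p\big((n/\log n)^{-(d+3)/(2d+4)}\big)=O_p(r_n\log n/n).\tag{4}$$

## 3 Convergence rates

We treat independent innovations first and polynomial mixing second. Throughout,
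$$H_r=r\log(n^d/r).$$

### 3.1 Independent innovations

**Assumption B.4:** $n^{\rho_0}\le r_n\le n^\rho$ for some $0<\rho_0<\rho<1/2$. There are $\Delta'<\Delta$ and networks $\theta_n$ of the form (2), with $o(r_n)$ units and $\sum|\alpha_j|\le\Delta'$, such that $\|\theta_n-\theta_0\|^2=o(r_n\log n/n)$.

The second sentence says that the approximation error is negligible. It holds if $\eta_0=0$, or if $\eta_0$ is a finite network with $\sum|\alpha_j|<\Delta$.

**Proposition 1. (exact error):** *Suppose model (1) and Assumptions A.1 and B.1–B.4 hold. Then, uniformly over $r_n\le r\le n^\rho$ and over least squares estimators,*
$$S(\theta_0)-S_r=(2+o_p(1))\,\sigma^2H_r,\tag{5}$$
$$n\,\|[\hat\theta_r]_B-\theta_0\|^2=(2+o_p(1))\,\sigma^2H_r.\tag{6}$$
*If $\eta_0=0$, then (5) holds uniformly over $1\le r\le n^\rho$.*

With the choice (3), equation (6) becomes
$$\|[\hat\theta_{r_n}]_B-\theta_0\|^2=(1+o_p(1))\,\sigma^2\,\frac{2d^2+3d-1}{d+2}\cdot\frac{r_n\log n}{n}.$$
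So neither the exponent nor the logarithm in (4) can be improved for this estimator, even when the true model is linear. Additional smoothness can help only if fewer units are used.

### 3.2 Polynomial mixing

**Proposition 2. (counterexample):** *Let $d\ge2$, $\xi>2$ and $0<\gamma<1/2$, and put $\gamma'=\min\{\gamma,\xi/(2\xi+1)\}$. There is a process satisfying (1), A.1 and A.2 with the following properties.*

*(i) We have $\theta_0=0$. The $e_t$ are i.i.d. uniform on $[-1,1]$, the vector $Z_t$ is uniform on a box, and $e_t$ is independent of $Z_t$.*

*(ii) If $r_n=n^{\gamma+o(1)}$, then every least squares estimator and every least absolute deviation estimator satisfies*
$$\|[\hat\theta_{r_n}]_B-\theta_0\|^2\ge n^{-(1-\gamma')\xi/(1+\xi)-o_p(1)}.$$

By (i) and A.2, this process satisfies the CRS assumptions for both the mean and the median. Their choice (3) has $\gamma=(d+1)/(2d+4)$, and (4) asserts the exponent $1-\gamma$. There are two cases.

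- If $\xi\ge(d+1)/2$, the exponent in (ii) is $(1-\gamma)\xi/(1+\xi)$.
- If $\xi<(d+1)/2$, it is $\xi/(2\xi+1)$, so the root mean squared error is of larger order than $n^{-1/4}$.

In both cases (4) is false. The CRS proof uses a finite entropy bound for the sieve, but the factor $a^{-1/2}$ prevents the sieve from being totally bounded in $L_2$.

In the example, one regressor occasionally stays in a short interval for a long time. During such a spell the errors follow a pattern whose sign is drawn afresh for each spell. The patterns cancel in the population, but a narrow ridgelet fits each of them at little cost in outer weight.

**Proposition 3. (matching upper bound):** *Suppose model (1), A.1 and A.2 hold, with $\eta_0=0$ and $1\le r_n\le\sqrt n$. Then every least squares estimator satisfies*
$$\|[\hat\theta_{r_n}]_B-\theta_0\|^2=O_p\big((r_n\log n/n)^{\xi/(1+\xi)}\big).$$

Over these processes, the worst-case exponent is therefore exactly $(1-\gamma)\xi/(1+\xi)$ whenever $\gamma\le\xi/(2\xi+1)$.

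### 3.3 Comparison with earlier results

The closest predecessors of (5) are Hagiwara et al. (2001), Hagiwara (2002) and Fukumizu (2003). The first two bound the training error for Gaussian noise, and the second also bounds the generalization error measured at the training inputs. Fukumizu proves a lower bound of order $\log n$ for the likelihood ratio of a perceptron with at least two redundant units. We know of no earlier exact out-of-sample formula such as (6) for least squares over a growing network with unbounded inner weights.

The expression $2r\log(M/r)$ is familiar from the estimation of $r$ nonzero normal means among $M$ (Donoho et al. (1992)). Counting distinguishable thin sets is a standard device in geometric detection (Arias-Castro, Donoho and Huo (2005)). Here there are about $M=n^d$ distinguishable strips. Three further difficulties have to be overcome:

- The units are unbounded and may cancel one another.
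- The regressors depend on past errors.
- The sample and population norms need not agree on such thin strips.

Renewal processes are a classical source of slowly mixing examples (Davydov (1973)). Proposition 2 is a counterpart, with bounded errors, of the slowing of least squares by heavy tails (Han and Wellner (2019) and Fan, Gu and Zhou (2022)). Proposition 3 uses a standard coupling argument, and we include it to show that the example is sharp. For related bounds see Yu (1994) and Deb and Mukherjee (2024).

## 4 Application: selecting the number of hidden units

In their forecasting exercise CRS choose the number of units by the Schwarz information criterion (SIC). Let $\hat r$ minimize
$$n\log S_r+\kappa r\log n,\qquad 0\le r\le\bar r_n.$$
A ridgelet unit has $d+2$ free parameters, so the SIC has $\kappa=d+2$.

**Proposition 4. (critical penalty):** *Suppose model (1), A.1 and B.1–B.3 hold, with $\eta_0=0$. Let $\bar r_n=\lfloor n^\rho\rfloor$ with $0<\rho<1/2$.*

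*(i) If $\kappa>2d$, then $P(\hat r=0)\to1$.*

*(ii) If $0\le\kappa<2d$, then $\hat r=n^{\min\{\rho,\,d-\kappa/2\}+o_p(1)}$, and (6) holds at $r=\hat r$.*

*(iii) If $0\le\kappa<2(d-\rho)$, then $\hat r/\bar r_n\to1$ in probability, and*
$$\|[\hat\theta_{\hat r}]_B-\theta_0\|^2=(2+o_p(1))(d-\rho)\,\sigma^2n^{\rho-1}\log n.$$

Part (iii) applies to the SIC whenever $d\ge3$. If also $\rho>(d+1)/(2d+4)$, the selected network converges more slowly than (4), although the true model is linear.

By contrast, Rynkiewicz (2008) proves that the Schwarz criterion is consistent for perceptrons with a compact parameter set. See Mendes (2026) for order selection with dependent data, and Birgé and Massart (2007) for critical penalties in Gaussian model selection.

The specification most often chosen by CRS has $d=3$. Their fits use a short sample and five random restarts, whereas Proposition 4 is asymptotic and concerns global minimizers. It therefore does not contradict their empirical findings.

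## 5 Conclusions

Under Assumptions A.1 and B.1–B.4, each ridgelet unit adds about $2\sigma^2\log(n^d/r)/n$ to the squared error of the truncated least squares forecast. The CRS rate is then exact for their number of units. Under polynomial mixing alone, that rate fails.

These results describe a particular estimator and are not minimax bounds. We have not treated networks with $\sqrt n$ or more units, or the exact constant for the median. The worst-case exponent for $\gamma>\xi/(2\xi+1)$ also remains open.

## A Proofs

Write $L=\log n$ and take $n$ large. The constants $c,C>0$ do not depend on $n$ or $r$. "W.h.p." means outside an event whose probability tends to zero.

Let $\mathcal X$ be a ball containing the support of $Z_t$. Changing $\theta_0$ on a set of probability zero, we may assume $\sup_{\mathcal X}|\theta_0|<B$. Put
$$|f|_n^2=\sum_tf(Z_t)^2,\qquad\langle e,f\rangle=\sum_te_tf(Z_t),\qquad\Gamma(f)=2\langle e,f\rangle-|f|_n^2,$$
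and let $\mathcal F_r=\{[\theta]_B-\theta_0:\theta\in\Theta_r\}$. Truncation moves $\theta(Z_t)$ towards $Y_t$, so
$$\Gamma([\theta]_B-\theta_0)\ge\Gamma(\theta-\theta_0)=S(\theta_0)-S(\theta).$$
Finally, let $\nu(dz)=(n\pi(z)+1)\,dz$ on $\mathcal X$, with $\nu(W)=\int W\,d\nu$ and $\|f\|_\nu^2=\nu(f^2)$.

### A.1 Covering the sieve

**Lemma A.1.** *For $1\le r\le n$, the class $\mathcal F_r$ is covered by $e^{CrL}$ brackets $[f_-,f_+]$ with $|f_\pm|\le2B$ and $\int_{\mathcal X}(f_+-f_-)\,dz\le n^{-4}$.*

**Proof:** Consider a unit $a^{-1/2}\phi((w'z-v)/a)$. If $a>n^{12}$, it is $O(n^{-6})$. If $a<n^{-12}$, it is $O(n^{-6})$ outside the strip $|w'z-v|\le n^{-6}$, because $|\phi(u)|\le Cu^{-2}$. Within $\mathcal X$, that strip lies in one of $n^C$ fixed strips of twice the width. For the remaining $a$, the unit is $n^C$-Lipschitz in its parameters.

Rounding all parameters gives $n^{Cr}$ possibilities. Each determines $\theta$ to within $Cn^{-6}$ outside $r$ strips of total volume $O(n^{-5})$. On those strips use the bracket $[-2B,2B]$. □

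The next lemma handles cancellation among unbounded units.

**Lemma A.2.** *Let $V$ be the set of combinations, with coefficients at most $n^{C_0}$ in absolute value, of $N\le n$ fixed functions bounded by one. Let $\delta\ge1/n$ and $M\ge2$. Every $\delta$-separated subset of*
$$\{[f]_1:f\in V,\ \|[f]_1\|_\nu\le M\delta\}$$
*in $L_2(\nu)$ has at most $(ML)^{CN}$ elements, where $C$ may depend on $C_0$.*

**Proof:** Let $\mathcal P$ be a finite such subset. Put $k=\lceil L\rceil$ and $\tau=1/(16kM^2)$. Given $[f_1]_1,\dots,[f_k]_1\in\mathcal P$, let $F=\sum_iU_if_i$, with $U_i$ independent and uniform on $[-1,1]$. Then $|[F]_1|\le\sum_i|[f_i]_1|$. For each $z$ and $i$ we have $P(|F(z)|<\tau|f_i(z)|)\le\tau$. Hence some value of $(U_i)$ gives
$$\sum_i\int[f_i]_1^2\,1\{|F|<\tau|f_i|\}\,d\nu\le k\tau M^2\delta^2=\delta^2/16.$$

Round the coefficients of $F$ to obtain $F'$ with $|F-F'|\le n^{-2}$, from a fixed list of $n^{CN}$ functions. Define the envelope
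$$D=\min\{1,(|[F']_1|+n^{-2})/\tau\}.$$
Then $\|D\|_\nu\le(kM+2)\delta/\tau$. Moreover $|[f_i]_1|\le D$ wherever $|F|\ge\tau|f_i|$. So each $[f_i]_1$ is within $\delta/4$ of $[f_i]_D$, its pointwise truncation at $\pm D$. We say that $D$ captures $[f_i]_1$.

For fixed $D$, the class $\{[f]_D:f\in V\}$ is a VC-subgraph class of index at most $N+2$, with envelope $D$. Such a class is covered by $(C/\varepsilon)^{CN}$ balls of radius $\varepsilon\|D\|_\nu$, for $0<\varepsilon<1$ (van der Vaart and Wellner (1996), Theorem 2.6.7). The truncations of captured elements are $\delta/2$-separated. Thus each of our envelopes captures at most $(ML)^{CN}$ elements of $\mathcal P$.

Every $k$-tuple is captured by one envelope, so $|\mathcal P|^k\le n^{CN}(ML)^{CNk}$. Take $k$-th roots. □

**Lemma A.3.** *Uniformly over $1\le r\le\sqrt n$, the set $\{f\in\mathcal F_r:\|f\|_\nu^2\le rL^{11}\}$ has a subset $\mathcal G_r$ that is $\sqrt r/L^5$-dense in it, with $\log|\mathcal G_r|\le(1+o(1))H_r$.*

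**Proof:** Fix a small $\epsilon>0$ and an integer $m>8/\epsilon$. We give each unit a label.

*(a) Units with $a>n^{12}$.* These are $O(n^{-6})$ and share one label.

*(b) Units with $a<n^{-1-2\epsilon}$.* Outside the strip $|w'z-v|\le n^{-1-\epsilon}$, such a unit is at most $C_ma^{-1/2}(an^{1+\epsilon})^m\le n^{-6}$ in absolute value. Its label is a strip of twice the width that contains this one within $\mathcal X$. A family of $Cn^{d(1+\epsilon)}$ strips suffices.

*(c) All other units.* The label is a grid point $(a_0,w_0,v_0)$ with $|a_0/a-1|\le n^{-\epsilon}$ and $|w-w_0|+|v-v_0|\le n^{-1-3\epsilon}$. Put $y=(w'z-v)/a$, and define $y_0$ likewise. On $\mathcal X$ we have $|y-y_0|\le Cn^{-\epsilon}(1+|y_0|)$. Since $(1+|u|)^m\phi^{(m)}(u)$ is bounded,
$$\Big|\phi(y)-\sum_{i<m}\phi^{(i)}(y_0)\frac{(y-y_0)^i}{i!}\Big|\le C_mn^{-m\epsilon}.$$
The function $y-y_0$ is affine in $z$. The unit is therefore within $n^{-6}$ of a combination of the $C_\epsilon$ functions $\phi^{(i)}(y_0)z^{\mathbf k}$, where $i,|\mathbf k|<m$. The coefficients are at most $n^{C_\epsilon}$.

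There are at most $n^{d+5d\epsilon}$ labels, and hence at most $(2en^{d+5d\epsilon}/r)^r$ multisets of $r$ labels. Fix one multiset, and let $U$ be the union of its strips. Then $\nu(U)\le Crn^{-\epsilon}=o(r/L^{10})$. Off $U$, each $\theta-\theta_0$ with these labels is within $Cn^{-6}$ of a combination of $C_\epsilon r$ fixed bounded functions. These are the functions in (c), the constant, the coordinates and $\theta_0$.

The function $f=[\theta]_B-\theta_0$ is obtained by truncating $f^\circ=[\theta-\theta_0]_{2B}$ to $[-B-\theta_0,B-\theta_0]$. This interval contains a fixed neighborhood of zero. Hence $|f^\circ|\le C|f|$, and the map $f^\circ\mapsto f$ is a contraction.

Apply Lemma A.2 to the combinations above, divided by $2B$ and set to zero on $U$, with $\delta=c\sqrt r/L^5$ and $M=L^{11}$. The functions in our set with the given labels split into $L^{C_\epsilon r}$ classes of diameter at most $\sqrt r/L^5$. Choose one function from each class. For large $n$ this gives $\log|\mathcal G_r|\le H_r+6d\epsilon rL$. Since $H_r\ge rL$ and $\epsilon$ is arbitrary, the lemma follows. □

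### A.2 Independent innovations

In this subsection A.1 and B.1–B.3 hold. Dividing the response and the sieve by $\sigma$, with $Z_t$ unchanged, we take $\sigma=1$. Let $\mathcal I_t$ be generated by $\{(X_s,Y_{s-1}):s\le t\}$, and put $\ell=\max(p,q)$. We record four inequalities.

First, let $\Lambda(s)=\log E\exp(se_t)$. Its second and third derivatives are bounded, because $e_t$ is bounded. For bounded $g$ put
$$\mathcal L(g)=\exp\sum_t\{e_tg(Z_t)-\Lambda(g(Z_t))\}.$$
This has mean one, also when $g(Z_t)$ is replaced by any bounded $\mathcal I_t$-measurable variable. With B.2 we obtain
$$P(\log\mathcal L(sg)>x)\le e^{-x},\qquad\log\mathcal L(sg)\ge s\langle e,g\rangle-s^2|g|_n^2/2.\tag{7}$$

Second, put $K(W)=\sum_tE[W(Z_t)|\mathcal I_{t-\ell}]$. For $0\le W\le1$ and every real $\lambda$,
$$P\Big(\lambda\sum_tW(Z_t)>(e^\lambda-1)K(W)+\ell x\Big)\le e^{-x}.\tag{8}$$
Indeed, $e^{\lambda W}\le1+(e^\lambda-1)W$ yields an exponential supermartingale along each residue class modulo $\ell$, and Hölder's inequality combines the classes. The argument is valid under any probability measure, with $K$ computed under that measure.

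Third, we use the coupling lemma of Berbee (1979). Observations of a stationary sequence spaced $m$ apart can be coupled with i.i.d. copies, so that each differs from its copy with probability at most the mixing coefficient at lag $m$. Take $m=\lceil L^2\rceil$ and apply Bernstein's inequality in each residue class. For $0\le W\le1$ this gives
$$P\Big(\Big|\sum_tW(Z_t)-nEW\Big|>CL^4\sqrt{nEW+1}\Big)\le e^{-cL^2}.\tag{9}$$

Fourth, w.h.p.
$$|K(W)-nEW|\le L^5\sqrt{\nu(W)}\quad\text{for all }0\le W\le1.\tag{10}$$
To see this, note that given $\mathcal I_{t-\ell}$, the vector $(Y_{t-\ell},X_{t-\ell+1},\dots,Y_{t-1},X_t)$ has a bounded density on a bounded set. So $Z_t$ has a bounded conditional density $k(Z_{t-\ell},z)$, with mean $\pi(z)$. Put $\bar k(z)=\sum_tk(Z_{t-\ell},z)$. By (9), $E(\bar k-n\pi)^2\le CL^8(n\pi+1)$ at every $z$. Hence w.h.p. $\int_{\mathcal X}(\bar k-n\pi)^2/(n\pi+1)\,dz\le L^{10}$. Since $K(W)=\int W\bar k\,dz$, the Cauchy–Schwarz inequality gives (10).

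By rescaling, (8)–(10) apply to any uniformly bounded nonnegative functions, with changed constants.

**Lemma A.4.** *W.h.p., for all $1\le r\le\sqrt n$ and all $f\in\mathcal F_r$ with $\Gamma(f)\ge0$, there is $g\in\mathcal G_r$ such that*
$$\|f-g\|_\nu^2\le r/L^{10},\qquad|\Gamma(f)-\Gamma(g)|\le CrL/\sqrt{\log L}.$$

**Proof:** Use the brackets of Lemma A.1 for $\mathcal F_r$, and their differences for $\mathcal F_r-\mathcal F_r$. Apply (7) and (8) with $x=CrL$, where $C$ is large enough for a union bound over all brackets and all $r$.

If $\nu(W)\le Cr/L^{10}$, then $K(W)\le Cr$ by (10). Inequality (8) with $\lambda=\log L$ then gives
$$\sum_tW(Z_t)\le CrL/\log L.\tag{11}$$
This applies to the bracket widths. Since the errors are bounded, replacing a function by its lower bracket changes $\langle e,\cdot\rangle$ and $|\cdot|_n^2$ by $O(rL/\log L)$.

Now (7) with $s=1/2$ gives $2\langle e,f\rangle\le|f|_n^2/2+CrL$. Thus $\Gamma(f)\ge0$ implies $|f|_n^2\le CrL$. By (8) with $\lambda=-1$, we have $K(f_-^2)\le CrL$. Then (10) gives $\|f\|_\nu^2\le rL^{11}$.

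Lemma A.3 now supplies $g$. Put $h=f-g$. Applying (11) to the square of the lower bracket of $h$ gives $|h|_n^2\le CrL/\log L$. Inequality (7) with $s=\pm\sqrt{\log L}$ gives $|\langle e,h\rangle|\le CrL/\sqrt{\log L}$. Finally,
$$|\Gamma(f)-\Gamma(g)|\le2|\langle e,h\rangle|+2|f|_n|h|_n+|h|_n^2.\qquad\square$$

**Lemma A.5.** *Fix $0<\rho<1/2$. W.h.p., uniformly over $1\le r\le n^\rho$, there is a sum $F$ of $r$ ridgelet units with*
$$\sum|\alpha_j|=o(1),\qquad|F|_n^2\le CrL,\qquad\Gamma(F)\ge(2-o(1))H_r.$$

**Proof:** Fix $0<\gamma\le\rho$ and $0<\epsilon<1/12$. Put $a=n^{\epsilon-1}$, $\delta=n^{2\epsilon-1}$ and $m=n^{\gamma+\epsilon}$.

*Step 1: candidate units.* Take a maximal $\delta$-separated set of directions with first coordinate at least $1/2$. Take offsets in $\delta\mathbb Z\cap[-c,c]$, with $c$ small. This gives $M\asymp\delta^{-d}$ functions $\phi_j(z)=\phi((w_j'z-v_j)/a)$.

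By A.1, $\|\phi_j\|^2\asymp a$. For $i\ne j$ we have $E|\phi_i\phi_j|\le Ca^2/\delta$. For different directions this holds because $(w_i'Z_t,w_j'Z_t)$ has density at most $C/\delta$. For equal directions it follows from the decay of $\phi$.

Put $u^2=2\log(M/m)$ and $f_j=u\phi_j/(\sqrt n\|\phi_j\|)$. Then $u^2\asymp L$ and $\sup f_j^2\le CLn^{-\epsilon}$. By (9), the event
$$\Omega=\Big\{\big||f_j|_n^2-u^2\big|\le n^{-\epsilon/4}\ \text{ and }\ \sum_t|f_if_j|(Z_t)\le n^{-\epsilon/4}\ \text{ for all }i\ne j\Big\}$$
has probability at least $1-e^{-cL^2}$. Let $A_j=\Omega\cap\{|\langle e,f_j\rangle-u^2|\le u^{3/2}\}$, and let $J$ be the set of indices for which $A_j$ occurs.

*Step 2: $J$ is large.* Define the stopped values
$$\tilde f_{jt}=f_j(Z_t)\,1\Big\{\sum_{s=1}^tf_j(Z_s)^2\le u^2+1\Big\}.$$
They agree with $f_j(Z_t)$ on $\Omega$. Let $\mathcal L_j=\mathcal L(\tilde f_j)$ and $dQ_j=\mathcal L_j\,dP$. Since $\mathcal L_j^2\le\mathcal L(2\tilde f_j)e^{2(u^2+1)}$, we have $E\mathcal L_j^2\le n^C$. By Cauchy–Schwarz, $Q_j(\Omega)\to1$ uniformly in $j$.

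Under $Q_j$, the sum $\sum_t\tilde f_{jt}(e_t-\Lambda'(\tilde f_{jt}))$ is a martingale with variance at most $Cu^2$. On $\Omega$ we have $\sum_t\tilde f_{jt}\Lambda'(\tilde f_{jt})=u^2+o(1)$. Chebyshev's inequality gives $Q_j(A_j)\to1$ uniformly in $j$.

Thus $R=M^{-1}\sum_j\mathcal L_j1_{A_j}$ has $ER\to1$. Because $|\Lambda(s+s')-\Lambda(s)-\Lambda(s')|\le C|ss'|$, on $\Omega$ we have
$$\mathcal L_i\mathcal L_j\le(1+o(1))\,\mathcal L(f_i+f_j),\qquad i\ne j.$$
On $A_j$ we have $\mathcal L_j\le\exp(u^2/2+u^{3/2}+1)=n^{o(1)}M/m$. Therefore $ER^2\le1+o(1)+n^{o(1)}/m$, and $R\to1$ in probability. The same bound on $\mathcal L_j$ shows that w.h.p. $|J|\ge n^{\gamma+\epsilon/2}$.

*Step 3: the units in $J$ overlap little.* Outside the strip $T_j=\{|w_j'z-v_j|<\delta/2\}$, the function $|f_j|$ is smaller than every power of $1/n$. Parallel strips are disjoint, so each point lies in at most $C\delta M$ strips. The boundary hyperplanes determine at most $(CM)^d$ different sets $\{j:z\in T_j\}$.

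Let $k=8d^2$. For $k$ distinct indices, apply (7) to the sum of the corresponding $f_j$. The probability that all $k$ belong to $J$ is at most $(m/M)^kn^{o(1)}$. Since $\delta m\le n^{-1/4}$, the probability that some point lies in $k$ strips indexed by $J$ is at most
$$(CM)^d(C\delta m)^kn^{o(1)}\le n^{d^2-k/4+o(1)}\to0.$$
Hence w.h.p. $\sum_t\big(\sum_{j\in J}|f_j(Z_t)|\big)^2\le CL|J|$.

*Step 4: selection.* Let $r\le n^\gamma$. Average over the $r$-element subsets of $J$. One of them has
$$\sum_{i\ne j}\sum_t|f_if_j|(Z_t)\le CLr^2/|J|=o(r).$$
Let $F$ be the sum of its $f_j$. Then $|F|_n^2=r(u^2+o(1))$ and $\Gamma(F)\ge(1-o(1))ru^2$. Each outer weight is $O(\sqrt{L/n})$, so their sum is $o(1)$.

If also $r\ge n^{\gamma-\epsilon}$, then $ru^2\ge2H_r-C\epsilon rL$. Finitely many values of $\gamma$ cover $1\le r\le n^\rho$, and $\epsilon$ is arbitrary. □

**Proof of Proposition 1:** Fix a small $\tau>0$. All statements below hold w.h.p., uniformly in $r$. By (7) and Lemma A.3,
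$$\log\mathcal L(sg)\le(1+o(1))H_r\quad\text{for all }g\in\mathcal G_r\text{ and }s\in\{1-\tau,1,1+\tau\}.\tag{12}$$
With Lemma A.4, this gives the upper bound in (5) for all $1\le r\le n^\rho$.

For the lower bound, put $h=\theta_n-\theta_0$. By B.4 and Markov's inequality, $|h|_n^2$ and $\langle e,h\rangle$ are $o_p(r_nL)$. Take $F$ from Lemma A.5 with the remaining $r-o(r_n)$ units. Then $\theta_n+F\in\Theta_r$, and $\Gamma(h+F)\ge(2-o_p(1))H_r$. If $\eta_0=0$, take $h=0$ and any $1\le r\le n^\rho$. This proves (5).

For (6), let $f=[\hat\theta_r]_B-\theta_0$ and write $H=H_r$. By (5) and Lemma A.4, there is $g\in\mathcal G_r$ with
$$n\|f-g\|^2=o(H),\qquad\Gamma(g)\ge(2-o(1))H.$$
It suffices to find $n\|g\|^2$. The idea is that $g$ uses up the whole union bound in (12), so its design points cannot also be atypical.

*Step 1: the sample norm.* Put $x=\langle e,g\rangle/H$ and $y=|g|_n^2/H$. Then $x\ge1+y/2-o(1)$, while (12) gives $sx-s^2y/2\le1+o(1)$. Hence $(s-1)(1-sy/2)\le o(1)$. Taking $s=1\pm\tau$ shows that $y=2+O(\tau)$.

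*Step 2: large values are negligible.* By (12),
$$\sum_t\{g(Z_t)^2/2-\Lambda(g(Z_t))\}=\log\mathcal L(g)-\Gamma(g)/2\le o(H).$$
By B.2 every summand is nonnegative, and those with $|g(Z_t)|>\tau$ are at least some $c_\tau>0$. There are therefore $o(H)$ such times. So $g_\tau=g1\{|g|\le\tau\}$ satisfies
$$\log\mathcal L(g_\tau)\ge\Gamma(g_\tau)/2\ge(1-\tau^2/2)H.\tag{13}$$

*Step 3: the design is typical.* Fix any $g\in\mathcal G_r$, and put $dQ=\mathcal L(g_\tau)\,dP$. Each factor of $\mathcal L(g_\tau)$ has conditional mean one and lies between $e^{-C\tau}$ and $e^{C\tau}$. Passing from $E[g(Z_t)^2|\mathcal I_{t-\ell}]$ to the corresponding $Q$-expectation involves at most $\ell$ factors. So $K(g^2)$ changes by a factor $1+O(\tau)$ when it is computed under $Q$.

Apply (8) under $Q$, with $\lambda=\pm\tau$ and $x=\tau^2H$. For a constant $C$ independent of $\tau$, the event
$$D_g=\big\{\,\big||g|_n^2-K(g^2)\big|>C\tau(K(g^2)+H)\big\}$$
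has $Q(D_g)\le2e^{-\tau^2H}$. The $P$-probability that both $D_g$ and (13) occur is thus at most
$$e^{-(1-\tau^2/2)H}\,Q(D_g)\le2e^{-(1+\tau^2/2)H}.$$
The sum of these bounds over $\mathcal G_r$ and over $r$ tends to zero. Hence $D_g$ does not occur for our data-dependent $g$. Step 1 now gives $K(g^2)=(2+O(\tau))H$.

By (10), $|K(g^2)-n\|g\|^2|\le CL^5\sqrt{rL^{11}}=o(H)$, since $r\ge n^{\rho_0}$. As $\tau$ is arbitrary, (6) follows. □

### A.3 Polynomial mixing

**Proof of Proposition 2:**

*Step 1: the process.* Define $\omega$ by $1+\omega=(1+\xi)/(1-\gamma')$, so that $\omega>\xi$. Divide time into blocks by a stationary renewal process. A block has length $2^j$, $j\ge0$, with probability proportional to $(j+1)^{-2}2^{-j(1+\xi)}$. The block containing a given time then has length $2^j$ with probability at most $C2^{-j\xi}$.

Independently for each block $i$, draw a fair sign $s_i$ and an interval $I_i$. If the block has length $2^j$, choose $I_i$ uniformly from the partition of $[-1/2,1/2]$ into $\lceil2^{j\omega}\rceil$ equal intervals. Let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Let $\mathcal R$ denote all the blocks, signs and intervals.

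Given $\mathcal R$, draw the following independently for each time $t$ in block $i$:

- the first coordinate $V_t$ of $X_t\in\mathbb R^{d-1}$, uniform on $I_i$;
- the other coordinates of $X_t$, uniform on $[-1/2,1/2]$;
- a variable $U_t$, uniform on $[0,1]$.

Put
$$Y_t=e_t=s_ih_{I_i}(V_t)U_t,\qquad Z_t=(Y_{t-1},X_t).$$
Given $\mathcal R$, the $Y_t$ are i.i.d. uniform on $[-1,1]$, and $Y_{t-1}$ is independent of $(X_t,Y_t)$. Unconditionally $V_t$ is uniform, and the fair sign makes $e_t$ independent of $X_t$. This proves (i) and A.1.

For A.2 we use the following coupling theorem (Pitman (1974); Lindvall (1992), Chapter II). Take two independent discrete renewal processes with a common aperiodic lifetime distribution. If the lifetimes and initial delays have finite moments of order $\xi\ge1$, then so does the time $T$ of their first common renewal.

Our lifetimes are aperiodic and have a finite moment of order $1+\xi$, so the stationary delay has a finite moment of order $\xi$. Take two independent copies of our process, and replace the first by the second from their first common renewal $T\ge1$ onwards. Its law is unchanged. Hence $\beta(j)\le P(T>j)\le Cj^{-\xi}$.

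*Step 2: notation.* Let $\psi(x)$ be $x^2$ or $|x|$. In this proof put
$$\Gamma(f)=\sum_t\{\psi(e_t)-\psi(e_t-f(Z_t))\}.$$
Truncating $f$ at $\pm B$ can only increase $\Gamma(f)$. For both losses, direct integration gives
$$x-x^2\le E[\psi(U_t)-\psi(U_t-x)]\le x.\tag{14}$$

Choose a block length $m=2^j\asymp n^{1/(1+\omega)}$. Its intervals have length $a\asymp m/n$. Put
$$G=n^{\gamma'}m\asymp nm^{-\xi}\asymp n^{1-(1-\gamma')\xi/(1+\xi)}.$$
Then $r_nL\le n^{-c}G$. This is clear if $\gamma'=\gamma$, and otherwise $G>\sqrt n$. Fix a small $\epsilon>0$, and let $n_i$ be the number of sample times in block $i$.

*Step 3: a network with large gain.* W.h.p. the sample contains at least $cn^{\gamma'}/L^2$ complete blocks of length $m$. Let $\mathcal B$ be the first $N=\lfloor n^{\gamma'-\epsilon}\rfloor$ of them.

Since $\phi\ne0$, there is $y_0$ with $\int_{-\infty}^{y_0}\phi\ne\int_{y_0}^\infty\phi$. For an interval $I$ of length $a$ and midpoint $v_I$, put
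$$\varphi_I(v)=\pm\phi\big(y_0+D_0(v-v_I)/a\big).$$
For a large constant $D_0$ and a suitable sign, $a^{-1}\int h_I\varphi_I=c_0>0$, and the location parameter of $\varphi_I$ lies in $I$.

Let $F=\lambda\sum_{i\in\mathcal B}s_i\varphi_{I_i}$ with $\lambda=n^{-\epsilon}$, viewed as a function of the coordinate $V_t$. Its outer weights sum to at most $CN\sqrt a$. This is $o(1)$, because
$$\gamma'-\frac{\xi+\gamma'}{2(1+\xi)}=\frac{(2\xi+1)\gamma'-\xi}{2(1+\xi)}\le0.$$
Hence $F\in\Theta_{r_n}$.

Condition on the block boundaries. The signs are independent of the $V_t$. If $t$ is outside block $i$, then $V_t$ is uniform and independent of $I_i$. Therefore
$$E|F|_n^2\le C\lambda^2N(m+na)\le C\lambda^2Nm.$$
By (14),
$$E[\Gamma(F)|\mathcal R]\ge\lambda c_0Nm+\lambda\sum_{i\in\mathcal B,\ k\ne i}s_is_kc_{ik}-E\big[|F|_n^2\,\big|\,\mathcal R\big],$$
where $c_{ik}=n_k|I_k|^{-1}\int h_{I_k}\varphi_{I_i}$.

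Jensen's inequality gives $Ec_{ik}^2\le Cn_k^2a$, given the boundaries. Also $E\sum_kn_k^2\le Cn$, since $\xi>1$. The double sum is therefore $O_p(\sqrt{Nm})$.

Given $\mathcal R$, the summands of $\Gamma(F)$ are independent. For absolute loss they are bounded by $|F(V_t)|$. For squared loss they equal $2e_tF(V_t)-F(V_t)^2$. In either case $\Gamma(F)$ differs from its conditional mean by $O_p(\lambda\sqrt{Nm}+\lambda^2Nm)$. Thus, w.h.p.,
$$\Gamma(F)\ge cn^{-2\epsilon}G.\tag{15}$$

*Step 4: large gain requires large error.* Call a block long if its length exceeds $mn^{2\epsilon}$, and short otherwise. The expected number of sample times in long blocks is at most $Cn^{-4\epsilon}G$. They contribute $O_p(n^{-4\epsilon}G)$ to $\Gamma(f)$, uniformly over $\mathcal F_{r_n}$.

Summing over short blocks only, put
$$\Sigma=\sum_is_i\frac{n_i}{|I_i|}h_{I_i},\qquad D=\sum_i\frac{n_i}{|I_i|}1_{I_i},\qquad n'=\sum_in_i.$$
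By independence of the signs and of the intervals, both $E\|\Sigma\|^2$ and $E\|D-n'\|^2$ are at most
$$E\sum_i\frac{n_i^2}{|I_i|}\le Cn\sum_{2^j\le mn^{2\epsilon}}2^{j(1+\omega-\xi)}\le n^{1+C\epsilon}G.$$
After increasing $C$, both squared norms are at most $n^{1+C\epsilon}G$ w.h.p.

Now condition on $\mathcal R$, and fix $f$ with $|f|\le2B$. By (14), the contribution of the short blocks to $\Gamma(f)$ has mean at most $\int f\Sigma\,\pi\,dz\le\|f\|\|\Sigma\|$. The variances of its summands add to at most
$$C\int f^2D\,\pi\,dz\le C\big(n\|f\|^2+\|f\|\|D-n'\|\big).$$
The odd-numbered summands are independent, and so are the even-numbered ones.

Apply Bernstein's inequality, with tail exponent $Cr_nL$, to the lower brackets and the widths $W$ of Lemma A.1. The widths satisfy $\int WD\,\pi\,dz\le\|W\|\|D\|\le C$, so they contribute $O(r_nL)$. We obtain, uniformly over $f\in\mathcal F_{r_n}$,
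$$\Gamma(f)\le Cn\|f\|^2+n^{C\epsilon}\sqrt{n\|f\|^2G}+Cr_nL+O_p(n^{-4\epsilon}G).$$

For $f=[\hat\theta_{r_n}]_B$ we have $\Gamma(f)\ge\Gamma(F)-1$. For small $\epsilon$, the last two terms are negligible beside (15). Hence w.h.p. $n\|f\|^2\ge n^{-C\epsilon}G$, with $C$ independent of $\epsilon$. This proves (ii). □

**Proof of Proposition 3:** Put $r=r_n$ and $f=[\hat\theta_r]_B-\theta_0$. Since $\theta_0\in\Theta_r$, we have $\Gamma(f)\ge-1$.

Let $m=\lceil(n/(rL))^{1/(1+\xi)}\rceil$. By Berbee's lemma, replace $(Z_t,e_t)$ by copies that are i.i.d. within each residue class modulo $m$. The expected number of altered observations is at most $Cnm^{-\xi}$. So $\Gamma$ changes by $O_p(nm^{-\xi})$, uniformly over $\mathcal F_r$.

For fixed $g$ with $|g|\le2B$, each summand of $\Gamma(g)$ is bounded, has mean $-\|g\|^2$, and has variance at most $C\|g\|^2$. Apply Bernstein's inequality to the lower brackets and widths of Lemma A.1. W.h.p. every residue class, of size $n_c$ say, contributes at most $-n_c\|g\|^2/2+CrL$ for all $g\in\mathcal F_r$. Summing over the classes at $g=f$ gives
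$$n\|f\|^2\le CmrL+O_p(nm^{-\xi}).$$
The choice of $m$ completes the proof. □

### A.4 Model selection

**Proof of Proposition 4:** The model $\Theta_0$ is a correctly specified linear regression with martingale difference errors and a nonsingular moment matrix. Hence $0\le S(\theta_0)-S_0=O_p(1)$, and $S_0/n\to\sigma^2$ in probability. By (5), the criterion at $r$ minus its value at zero equals
$$2rL\Big(\frac{\log r}{L}-\gamma^*+o_p(1)\Big),\qquad\gamma^*=d-\kappa/2,\tag{16}$$
uniformly over $1\le r\le\bar r_n$.

If $\gamma^*<0$, then w.h.p. (16) is positive for all $r\ge1$. This proves (i).

Let $\gamma^*>0$, and fix a small $\epsilon>0$. W.h.p. (16) is positive for $r>n^{\gamma^*+\epsilon}$, and it is at least $-CrL$ for every $r$. At $r_1=\lfloor n^{\min\{\rho,\gamma^*\}-\epsilon}\rfloor$ it is at most $-\epsilon r_1L$. Hence
$$c\epsilon r_1\le\hat r\le n^{\min\{\rho,\gamma^*+\epsilon\}}.$$
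Since (6) is uniform in $r$, this proves (ii).

Finally, let $\gamma^*>\rho$ and put $x=\hat r/\bar r_n$. Comparing (16) at $\hat r$ and at $\bar r_n$ gives
$$x(\gamma^*-\rho)+x\log(1/x)/L\ge\gamma^*-\rho-o_p(1).$$
As $x\log(1/x)\le1$, we conclude that $x\to1$ in probability. Substitution in (6) proves (iii). □
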